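# POLYNOMIAL MULTIPLIERS FOR INDEPENDENT PESSIMISTIC BILEVEL PROBLEMS: THE SHARP ERROR $d^{-3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiesemann, Tsoukalas, Kleniati, and Rustem reformulate the $\epsilon$-approximation of an independent pessimistic bilevel problem as a single-level problem in which one decision variable is a function of the follower's decision. This multiplier may have to be discontinuous. We determine how much is lost if it is restricted to polynomials of degree $d$. We assume that the follower's feasible set is compact and described by polynomials satisfying the linear independence constraint qualification, and that the data are three times continuously differentiable in the follower's decision. No convexity is required. The restricted problem is conservative, yet it retains every decision that stays feasible when $\epsilon$ is raised and the constraint is tightened by $O(d^{-3})$. For polynomial data, the same holds when the semi-infinite constraints are replaced with sum-of-squares certificates of degree $d$. The exponent three cannot be improved, and it drops to two for disjunctions with three or more alternatives. The proof rests on an extension of Yuan's lemma to nonconstant multipliers.

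**Key words.** pessimistic bilevel problem, decision rules, S-lemma, sums of squares

**AMS subject classifications.** 90C26, 90C34, 90C23, 41A10

## 1. Introduction

We consider the $\epsilon$-approximation of the independent pessimistic bilevel problem,

$$(\mathcal{IPB}(\epsilon))\qquad \underset{x\in X}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y_\epsilon(x),$$

where $X\subseteq\mathbb R^n$, $Y\subseteq\mathbb R^m$, $\epsilon>0$, and

$$\mathcal Y_\epsilon(x)=\Big\{y\in Y: h(x,y)<\min_{z\in Y}h(x,z)+\epsilon\Big\}.$$

A leader selects $x$ and must be protected against every response of a follower who minimizes $h(x,\cdot)$ up to the tolerance $\epsilon$. The term *independent* means that $Y$ does not vary with $x$.

Wiesemann et al. [16, Proposition 4.1] show that $x\in X$ is feasible if and only if there are a point $z\in Y$ and a function $\lambda:Y\to[0,1]$ such that

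$$\lambda(y)\,[h(x,z)-h(x,y)+\epsilon]+(1-\lambda(y))\,g(x,y)\le0\qquad\forall y\in Y.\tag{1.1}$$

For each $y$, the *multiplier* $\lambda(y)$ weighs two alternatives: either $z$ is better than $y$ by at least $\epsilon$, or $y$ does the leader no harm. Their algorithm represents $\lambda$ at finitely many points, and its iterates are infeasible in general. They name inner approximations, and methods that avoid discretization, as directions for further work.

This paper asks how complicated the function $\lambda$ has to be. If a polynomial of moderate degree suffices, then we obtain an inner approximation with finitely many variables. Exact multipliers, however, can be irregular even for bilinear data.

*Example 1.1.* On $Y=[-1,1]\times[0,1]^2$, let the two alternatives be $a(y)=y_1y_2\le0$ and $b(y)=-y_1y_3\le0$. One of them holds at every point. If $\lambda a+(1-\lambda)b\le0$ on $Y$, then $\lambda(s,t,0)=0$ and $\lambda(-s,0,t)=1$ for all $s,t\in(0,1]$. Every exact multiplier is therefore discontinuous at the origin.

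One could try to approximate $\min\{a,b\}$ uniformly by $\lambda a+(1-\lambda)b$. For $a=y$ and $b=-y$ on $[-1,1]$, this amounts to approximating $|y|$, and Bernstein's theorem shows that degree $d$ leaves an error of order $1/d$ [6]. We show that the loss in (1.1) is smaller by two orders.

The approximation of bilevel problems through $\epsilon$-optimal responses has a long history; see, e.g., [12]. For convex followers, such problems are treated by duality in [3]. Single-level reformulations of the exact pessimistic problem are studied in [15], and semidefinite relaxations of optimistic polynomial problems in [10]. Restricting a functional decision to polynomials is a familiar device in robust optimization [2]. The closest work that we know is due to Bach [1], who combines polynomial weights with sum-of-squares certificates for polynomial min-max problems. He proves convergence and lists explicit rates as an open question.

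Rates are well developed for certificates of a single polynomial. Kernel methods give the order $d^{-2}$ on the sphere and on the cube [7, 11], and bounds for general semialgebraic sets appear in [8]. Blomenhofer et al. [4] recently obtained the order $d^{-4}$ for Archimedean descriptions that satisfy the linear independence constraint qualification. These results concern a fixed polynomial. The polynomial in (1.1) contains the unknown $\lambda$, whose degree grows, and we will see that the order $d^{-4}$ fails for it.

For two quadratic forms on the whole space, a constant multiplier suffices by Yuan's lemma [17], a close relative of the S-lemma [13]. The continuity of parameter-dependent multipliers in Finsler's lemma is examined in [9]. We are not aware of an earlier result that trades the degree of a multiplier against its error at a sharp rate.

Under assumptions (A1) and (A2) below, our contributions are the following.

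1. We extend Yuan's lemma to pairs of quadratic functions whose minimum is nonpositive only up to a cubic term. Either a constant multiplier is accurate, or the multiplier can be taken to be a slowly varying function of one linear form.
2. We prove that multipliers of degree $d$ reproduce $\mathcal{IPB}(\epsilon)$ up to perturbations of size $O(d^{-3})$. For polynomial data, this yields a conservative formulation with finitely many variables and constraints. In the standard min-sup formulation, the optimal values converge at the same rate for almost every $\epsilon$, and for every $\epsilon$ if the follower's problem is convex.
3. We show that the exponent three is attained by one polynomial instance for a whole interval of tolerances. For three or more alternatives, the sharp exponent is two.

Section 2 treats quadratic pairs, and section 3 assembles the resulting local multipliers into a global one. Section 4 returns to the bilevel problem, section 5 contains the lower bounds, and section 6 concludes.

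## 2. Problem analysis

We work with the following assumptions.

**(A1)** The set $Y=\{y\in\mathbb R^m: q_i(y)\ge0\ (i\in I),\ q_j(y)=0\ (j\in J)\}$ is nonempty, compact, and described by finitely many polynomials. At each point of $Y$, the gradients of the equality constraints and of the active inequality constraints are linearly independent.

**(A2)** The set $X$ is nonempty and compact, and $f$ is continuous. The functions $g$ and $h$, together with their partial derivatives in $y$ up to order three, are continuous on $X\times\mathbb R^m$.

For the finite formulation we add a third assumption.

**(A3)** For all $x\in X$, the functions $g(x,\cdot)$ and $h(x,\cdot)$ are polynomials of degree at most $D$.

Assumption (A1) covers boxes, balls, simplices, and their products with finite ranges of integers. We impose no condition on the level sets of $g$ and $h$ or on the follower's solution map.

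We write $|\cdot|$ for the Euclidean norm and SOS for "sum of squares of polynomials." Let $\Lambda_d$ be the set of polynomials of degree at most $d$ that map $Y$ into $[0,1]$. Let $\Sigma_d$ be the set of functions that agree on $Y$ with a sum $\sum_{A\subseteq I}\sigma_A\prod_{i\in A}q_i$, where each $\sigma_A$ is SOS and each summand has degree at most $d$.

Our proofs use three known results.

**(R1)** (Yuan [17].) If two quadratic forms satisfy $\min\{P,Q\}\le0$ on $\mathbb R^k$, then some convex combination of them is negative semidefinite.

**(R2)** (Matrix Markov–Lukács theorem [5].) A symmetric univariate matrix polynomial of degree at most $2\nu$ that is positive semidefinite on $[-L,L]$ equals $A(t)^\top A(t)+(L^2-t^2)B(t)^\top B(t)$ for matrix polynomials $A,B$ of degree at most $\nu$.

**(R3)** (Schmüdgen [14].) A polynomial that is positive on a compact real algebraic set agrees on that set with an SOS.

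In the rest of this section, $P$ and $Q$ are polynomials of degree at most two on $\mathbb R^k$, $k\ge1$. They will later be rescaled Taylor polynomials, whose coefficients can be very large. It is therefore essential that all constants in this section are absolute.

### 2.1. Multipliers at a point of contact

We begin with the case in which $\min\{P,Q\}$ touches its cubic bound at the origin.

**LEMMA 2.1 (nonconstant Yuan lemma).** *Assume that $\min\{P(\xi),Q(\xi)\}\le|\xi|^3$ on $\mathbb R^k$, with equality at $\xi=0$, and let $L\ge1$. Then there are a unit vector $\omega$ and a univariate polynomial $\lambda$ of degree at most $3L$, with values in $[0,1]$ on $[-L,L]$, such that*

$$\lambda(t)P(\xi)+(1-\lambda(t))Q(\xi)\le C_0(1+|t|)\,|\xi|^2\qquad\text{whenever } t=\omega^\top\xi\in[-L,L].$$

*Proof.* Set $e=P-Q$ and $\gamma=2^{-11}$. We proceed in four steps. The first settles the cases that admit a constant multiplier. The second shows that $e$ is nearly linear in all other cases. The third defines the multiplier, and the fourth verifies it.

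*Step 1.* If $Q(0)=0<P(0)$, then $Q\le|\xi|^3$ near the origin. Hence $Q$ is a negative semidefinite form, and we take $\lambda=0$. The case $P(0)=0<Q(0)$ is symmetric, so we may assume that $P(0)=Q(0)=0$.

No direction has a positive inner product with both $\nabla P(0)$ and $\nabla Q(0)$. By Gordan's theorem, there is $\lambda_0\in[0,1]$ such that $M=\lambda_0P+(1-\lambda_0)Q$ has no linear term. Write $e(\xi)=p^\top\xi+E(\xi)$ with a quadratic form $E$. If $p=0$, then $P$ and $Q$ are quadratic forms. Scaling then gives $\min\{P,Q\}\le0$, and (R1) applies.

Assume now that $p\ne0$, and let $e_+$ and $e_-$ denote the positive and negative parts of $e$. Since $M-\min\{P,Q\}=\lambda_0e_++(1-\lambda_0)e_-$, we have

$$M(\xi)\le|\xi|^3+\lambda_0e_+(\xi)+(1-\lambda_0)e_-(\xi).\tag{2.1}$$

If $p^\top\xi=0$, then the implicit function theorem provides a curve $s\xi+O(s^2)$ on which $e$ vanishes. Evaluating (2.1) along this curve as $s\to0$ yields

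$$M(\xi)\le0\qquad\text{whenever } p^\top\xi=0.\tag{2.2}$$

Let $\kappa$ be the largest eigenvalue of the form $M$, and let $\omega$ be an associated unit eigenvector. If $\gamma\kappa\le1$, then the constant $\lambda_0$ proves the claim. From now on, $\gamma\kappa>1$. By (2.2), the number $G=p^\top\omega$ is nonzero, and we choose the sign of $\omega$ so that $G>0$.

*Step 2.* Define a norm through $\|\xi\|^2=2|\xi|^2-M(\xi)/\kappa$. It satisfies $\|\xi\|\ge|\xi|$. For $\|\zeta\|\le1/4$, we have $|\omega+\zeta|^3\le2$ and

$$M(\omega+\zeta)=\kappa+2\kappa\,\omega^\top\zeta+M(\zeta)\ge\kappa\Big(1-\frac12-\frac1{16}\Big).$$

With $R=\kappa/16$, it follows that

$$M(\xi)-|\xi|^3\ge\kappa s^2/4\qquad\text{for }\xi=s(\omega+\zeta),\ \ |s|\le R,\ \ \|\zeta\|\le1/4.\tag{2.3}$$

By (2.1), the function $e$ has no zero on the two connected sets of such points with $s>0$ and with $s<0$. As $G>0$, it is positive on the first set and negative on the second. Taking $s=\pm R$ gives

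$$R\,|E(\omega+\zeta)|\le p^\top(\omega+\zeta)\qquad\text{for }\|\zeta\|\le1/4.$$

In particular, $|p^\top\zeta|\le G$. The identity $2E(\zeta)=E(\omega+\zeta)+E(\omega-\zeta)-2E(\omega)$ also gives $|E(\zeta)|\le2G/R$. By homogeneity,

$$|p^\top\xi|\le4G\|\xi\|,\qquad |E(\xi)|\le512\,G\|\xi\|^2/\kappa\qquad\forall\xi\in\mathbb R^k.\tag{2.4}$$

Moreover, $|e(\pm R\omega)|\le2GR$. Applying (2.1) and (2.3) at $\pm R\omega$, we find

$$\min\{\lambda_0,1-\lambda_0\}\ge\frac{\kappa R}{8G}=\frac{\kappa^2}{128\,G}.\tag{2.5}$$

*Step 3.* Let $\nu$ be the smallest odd integer with $\nu\ge L/(\gamma\kappa)$, so that $\nu\le3L$. For $|t|\le L$, set

$$\chi(t)=\frac L\nu\sin\Big(\nu\arcsin\frac tL\Big),\qquad \lambda(t)=\lambda_0-\frac{2\kappa}{G}\,\chi(t).$$

The function $\chi$ is a rescaled Chebyshev polynomial of degree $\nu$, and $|\chi(t)|\le\min\{|t|,\gamma\kappa\}$. By (2.5), $\lambda$ takes values in $[0,1]$ on $[-L,L]$.

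If $\nu=1$, then $\chi(t)=t$. Otherwise $\nu\le3L/(\gamma\kappa)$. With $\theta=\arcsin(t/L)$, the inequality $|\sin s-s|\le s^2/2$ then gives

$$|t-\chi(t)|=\frac L\nu\,|\nu\sin\theta-\sin\nu\theta|\le L\nu\theta^2\le\frac{8t^2}{\gamma\kappa}.$$

Since also $|t-\chi(t)|\le2|t|$, we obtain in both cases that

$$\kappa\,(t-\chi(t))^2\le16|t|^3/\gamma.\tag{2.6}$$

*Step 4.* Let $t=\omega^\top\xi\in[-L,L]$. We have to bound $\Delta=M(\xi)-2\kappa\chi(t)e(\xi)/G$. From (2.4) and $|\chi(t)|\le\min\{|\xi|,\gamma\kappa\}$, we get

$$\Delta\le\kappa\Big(2|\xi|^2+8|\xi|\,\|\xi\|-\frac12\|\xi\|^2\Big).$$

The right-hand side is nonpositive if $\|\xi\|\ge17|\xi|$.

Suppose that $\|\xi\|<17|\xi|$, and set $\alpha=p^\top\xi/G$. Applying (2.2) to $\xi-\alpha\omega$ gives $M(\xi)\le2\kappa\alpha t-\kappa\alpha^2$. Hence

$$\Delta\le2\kappa\alpha\,(t-\chi(t))-\kappa\alpha^2-\frac{2\kappa\chi(t)E(\xi)}{G}\le\kappa\,(t-\chi(t))^2+1024\,|t|\,\|\xi\|^2.$$

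By (2.6), this is at most $(16/\gamma+1024\cdot17^2)\,|t|\,|\xi|^2$. $\square$

### 2.2. Multipliers for general quadratic pairs

We now remove the contact assumption. At the same time, we turn the resulting inequality into an algebraic certificate.

**LEMMA 2.2 (local certificate).** *Let $L\ge1$. Assume that $\min\{P(\xi),Q(\xi)\}\le|\xi|^3$ on $\mathbb R^k$ and that $\min\{P(0),Q(0)\}\ge-L^3$. Then there is a polynomial $\lambda$ on $\mathbb R^k$ of degree at most $6L$ such that each of*

$$\lambda,\qquad 1-\lambda,\qquad C_1(1+|\xi|^4)-\lambda P-(1-\lambda)Q$$

*has the form $\sigma_0+\sigma_1\cdot(L^2-|\xi|^2)$, where $\sigma_0$ and $\sigma_1$ are SOS of degree $O(L)$.*

*Proof.* We first create a point of contact. For $\mu\ge0$, let

$$\psi(\mu)=\min_\xi\big\{2|\xi|^3+\mu|\xi|^2-\min\{P(\xi),Q(\xi)\}\big\}.$$

The minimand is at least $|\xi|^3+\mu|\xi|^2$, and it is at most $L^3$ at the origin. Thus $0\le\psi\le L^3$, all minimizers satisfy $|\xi|\le L$, and $\psi$ is continuous. We can therefore fix $\mu\ge0$ with $\psi(\mu)=\mu^2$, as well as an associated minimizer $\xi_0$. The inequality $|\xi_0|^3+\mu|\xi_0|^2\le\mu^2$ implies that $|\xi_0|^2\le\mu$.

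Let $\Theta$ be the second-order Taylor polynomial of $2|\xi|^3$ at $\xi_0$. Along any line, the second derivative of $|\xi|^3$ is 6-Lipschitz, so $2|\xi|^3-\Theta(\xi)\le2|\xi-\xi_0|^3$. The quadratic polynomial $U=\Theta+\mu|\xi|^2-\mu^2$ thus satisfies

$$\min\{P-U,\,Q-U\}\le2|\xi-\xi_0|^3,$$

with equality at $\xi_0$. We apply Lemma 2.1 to $(P-U)/2$ and $(Q-U)/2$, with origin $\xi_0$ and parameter $2L$. Writing $t=\omega^\top(\xi-\xi_0)$ and using $2C_0(1+|t|)\le C+t^2/32$, we obtain

$$\lambda(t)P+(1-\lambda(t))Q\le U+(C+t^2/32)\,|\xi-\xi_0|^2\qquad\text{whenever }|t|\le2L.\tag{2.7}$$

Let $\xi'$ be the component of $\xi-\xi_0$ orthogonal to $\omega$. The difference of the two sides of (2.7) is a quadratic form in $(1,\xi')$. Its matrix is a polynomial in $t$ of degree $O(L)$ that is positive semidefinite on $[-2L,2L]$. By (R2), the difference equals $\sigma_0+\sigma_1\cdot(4L^2-t^2)$ with SOS of degree $O(L)$. The same is true of $\lambda$ and $1-\lambda$. Furthermore,

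$$4L^2-t^2=2(L^2-|\xi|^2)+(2L^2+2|\xi|^2-t^2).$$

The last term is a nonnegative quadratic polynomial because $|\xi_0|\le L$, and hence it is SOS. All three polynomials therefore have the required form.

It remains to treat the right-hand side of (2.7). Write $A\sqsubseteq B$ if $B-A$ is SOS. From $|\xi_0|^2\le\mu$, we obtain the quadratic relations

$$0\sqsubseteq t^2\sqsubseteq|\xi-\xi_0|^2\sqsubseteq2|\xi|^2+2\mu,\qquad \Theta\sqsubseteq C\mu^{1/2}(\mu+|\xi|^2).$$

The first chain implies that $t^2|\xi-\xi_0|^2\sqsubseteq8|\xi|^4+8\mu^2$. For an absolute constant $C'$, we conclude that

$$U+(C+t^2/32)|\xi-\xi_0|^2\ \sqsubseteq\ \tfrac14|\xi|^4+C'(1+\mu)|\xi|^2+C'(1+\mu^{3/2})-\tfrac34\mu^2.$$

Completing a square gives $C'(1+\mu)|\xi|^2\sqsubseteq2C'^2|\xi|^4+(1+\mu)^2/8$. The sum of the constant terms is then bounded above uniformly in $\mu\ge0$. The whole expression is thus $\sqsubseteq C_1(1+|\xi|^4)$, which completes the proof. $\square$

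## 3. Convergent polynomial multipliers

We will combine the local multipliers through a polynomial partition of unity. The following construction from a Jackson kernel is classical [6]. Related kernels underlie the certificates in [7, 11].

**LEMMA 3.1.** *For $B>0$ and every integer $N\ge1$, there are points $c_1,\dots,c_N\in[-B,B]$ and polynomials $\phi_1,\dots,\phi_N$ of degree at most $3N$ such that, on $[-B,B]$,*

$$\phi_l\ge0,\qquad\sum_l\phi_l=1,\qquad\sum_l\phi_l(t)(t-c_l)^4\le CB^4N^{-4}.$$

*Proof.* By scaling, we may take $B=1$. Let $\mathcal J(\theta)$ be the multiple of $(\sin(N\theta/2)/\sin(\theta/2))^6$ with integral one over $[-\pi,\pi]$. It is an even trigonometric polynomial of degree $3(N-1)$. The normalizing integral is of order $N^5$, so $\mathcal J(\theta)\le CN^{-5}\min\{N,|\theta|^{-1}\}^6$ on $[-\pi,\pi]$. It follows that $\int_{-\pi}^{\pi}\theta^4\mathcal J(\theta)\,d\theta\le CN^{-4}$. Set $c_l=\cos(l\pi/N)$ and

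$$\phi_l(\cos\theta)=\int_{(l-1)\pi/N}^{l\pi/N}\big[\mathcal J(\theta-\vartheta)+\mathcal J(\theta+\vartheta)\big]\,d\vartheta.$$

The right-hand side is even in $\theta$, so it defines an algebraic polynomial. The first two properties are immediate. The third holds because $|\cos\theta-c_l|\le\operatorname{dist}(\theta\pm\vartheta,2\pi\mathbb Z)+\pi/N$ on the $l$th interval of integration. $\square$

Fix a cube with nonempty interior that contains $Y$. We denote by $|a|_k$ the largest absolute value on this cube of the partial derivatives of $a$ of orders $1,\dots,k$. Adding a constant to $a$ does not change $|a|_k$.

**THEOREM 3.2 (cubic minimax gap).** *Assume that* (A1) *holds. For $a,b\in C^3(\mathbb R^m)$, consider the function*

$$S_\lambda=\max_Y\min\{a,b\}+\frac{C(|a|_3+|b|_3)}{d^3}-\lambda a-(1-\lambda)b.$$

1. *There is a constant $C$, depending only on the description of $Y$ and the cube, such that for all $a$, $b$, and $d\ge1$, some $\lambda\in\Lambda_d$ satisfies $S_\lambda\ge0$ on $Y$.*
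2. *For each $D$, there are constants $C$ and $d_0$ such that for all polynomials $a,b$ of degree at most $D$ and all $d\ge d_0$, some $\lambda\in\Lambda_d$ satisfies $\lambda,\ 1-\lambda,\ S_\lambda\in\Sigma_d$.*

*Proof.* We prove both parts together and refer to them as the smooth and the polynomial case. The claims are trivial if $|a|_3+|b|_3=0$. After subtracting a common constant and scaling, we may assume that $\max_Y\min\{a,b\}=0$ and $|a|_3+|b|_3=1$. Then $-C\le\min\{a,b\}\le0$ on $Y$. In the polynomial case, the nonconstant coefficients of $a$ and $b$ are bounded. Fix an integer $N\ge1$ and set $r=1/N$. No constant below depends on $a$, $b$, $N$, or the base points $v$ and $c$.

*Step 1: removing the boundary.* We introduce squared slack variables and define

$$W=\{w=(y,s)\in\mathbb R^\ell: q_i(y)=s_i^2\ (i\in I),\ q_j(y)=0\ (j\in J)\}=\Phi^{-1}(0),$$

where $\ell=m+|I|$. This set is compact and projects onto $Y$, and we regard $a$ and $b$ as functions of $w$. The Jacobian $\Phi'(v)$ has full row rank at each $v\in W$. Indeed, a linear dependence among its rows cannot involve a row with $s_i\ne0$, and the remaining rows are independent by (A1). Let $\Pi_v$ be the orthogonal projection onto $T_v=\ker\Phi'(v)$.

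In the smooth case, we write $A\preceq A'$ if $A\le A'$ on $W$. In the polynomial case, we write $A\preceq A'$ if $A'-A$ agrees on $W$ with an SOS of degree $O(N)$. These relations can be added, and they can be multiplied by functions that are $\succeq0$. Each of our products has a bounded number of factors, so all degrees remain $O(N)$.

By (R3), there is $B>0$ with $|w|^2\preceq B^2$. Hence $w_i^2\preceq B^2$ for all $i$, and $|w-c|^2\preceq C$ for all $c\in[-B,B]^\ell$. For $u=w-c$ and multi-indices $\beta$ of bounded size, it follows that

$$u^{2\beta}\preceq|u|^{2|\beta|}\preceq C|u|^{2j}\qquad\text{if }|\beta|\ge j.\tag{3.1}$$

The implicit function theorem and the compactness of $W$ give three standard facts.

(i) The pseudoinverses $\Phi'(v)^+$, $v\in W$, are bounded.

(ii) There is $\rho>0$ such that for all $v\in W$ and $\xi\in T_v$ with $|\xi|\le\rho$, some $w\in W$ satisfies $\Pi_v(w-v)=\xi$ and $|w-v|\le2|\xi|$.

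(iii) We have $\operatorname{dist}(c,W)\le C|\Phi(c)|$ for all $c\in[-B,B]^\ell$.

*Step 2: quadratic models.* Fix $v\in W$ and set $u=w-v$. We write $O_3$ for a function that is bounded by $C|u|^3$ on $W$. In the polynomial case, we also require that it agrees on $W$ with a polynomial in $u$ of bounded degree and bounded coefficients whose terms have degree at least three. Such terms have the form $u_iu^\beta$ with $|\beta|\ge2$, and $\pm2u_iu^\beta\preceq ru_i^2+u^{2\beta}/r$. Using (3.1) and $2r|u|^2\preceq r^3+|u|^4/r$, we find in both cases that

$$\pm O_3\preceq C(r^3+|u|^4/r).\tag{3.2}$$

Expanding the equation $\Phi(v+u)=0$ and using (i), we see that on $W$,

$$u-\Pi_vu=\Phi'(v)^+\Phi'(v)u=Z_v(u)+O_3,$$

where $Z_v$ is a vector of quadratic forms with bounded coefficients. Replacing $u$ with $\Pi_vu$ in a quadratic form with bounded coefficients therefore changes its value by $O_3$. Taylor's formula now gives $a(w)=P_v(\Pi_vu)+O_3$, where

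$$P_v(\xi)=a(v)+\nabla a(v)^\top(\xi+Z_v(\xi))+\tfrac12\xi^\top\nabla^2a(v)\,\xi.$$

In the same way, $b(w)=Q_v(\Pi_vu)+O_3$. These polynomials satisfy

$$\min\{P_v(\xi),Q_v(\xi)\}\le C_2|\xi|^3\qquad\forall\xi\in T_v.$$

For $|\xi|\le\rho$, this follows from (ii) and $\min\{a,b\}\le0$. For $|\xi|>\rho$, it holds because $\min\{P_v(0),Q_v(0)\}\le0$ and the nonconstant coefficients are bounded.

*Step 3: local multipliers.* We apply Lemma 2.2 on $T_v$ to $P_v(r\xi)/(C_2r^3)$ and $Q_v(r\xi)/(C_2r^3)$, with $L=C_3N$. Here $C_3\ge1$ is so large that $|u|^2\preceq C_3^2$ and $\min\{a,b\}\ge-C_2C_3^3$ on $W$. (If $T_v=\{0\}$, then a constant multiplier $0$ or $1$ serves instead.) We substitute $\xi=N\Pi_vu$, for which $L^2-|\xi|^2\succeq0$ and $|\xi|^4\preceq|u|^4/r^4$. Together with (3.2), this yields a polynomial $\lambda_v$ of degree $O(N)$ with

$$0\preceq\lambda_v\preceq1,\qquad \lambda_va+(1-\lambda_v)b\preceq C\big(r^3+|w-v|^4/r\big).\tag{3.3}$$

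*Step 4: gluing.* For $\alpha\in\{1,\dots,N\}^\ell$, use Lemma 3.1 to define $\phi_\alpha(w)=\prod_i\phi_{\alpha_i}(w_i)$ and $c_\alpha=(c_{\alpha_1},\dots,c_{\alpha_\ell})$. By (R2) and $w_i^2\preceq B^2$, the univariate inequalities of that lemma hold in the sense of $\preceq$. Hence $\phi_\alpha\succeq0$, $\sum_\alpha\phi_\alpha=1$, and

$$\sum_\alpha\phi_\alpha(w)\,|w-c_\alpha|^4\preceq\ell\sum_{i=1}^\ell\sum_{l=1}^N\phi_l(w_i)(w_i-c_l)^4\preceq Cr^4.\tag{3.4}$$

Let $v_\alpha$ be a point of $W$ nearest to $c_\alpha$. On $W$, the constant $\Phi(c_\alpha)$ equals $\Phi(c_\alpha)-\Phi(w)$, which is a polynomial in $w-c_\alpha$ with bounded coefficients and no constant term. The Cauchy–Schwarz inequality and (3.1) give $|\Phi(c_\alpha)|^2\preceq C|w-c_\alpha|^2$. By (iii), we obtain

$$|w-v_\alpha|^2\preceq2|w-c_\alpha|^2+2|c_\alpha-v_\alpha|^2\preceq C|w-c_\alpha|^2,$$

and therefore $|w-v_\alpha|^4\preceq C|w-c_\alpha|^4$. In view of (3.3) and (3.4), the polynomial $\widehat\lambda=\sum_\alpha\phi_\alpha\lambda_{v_\alpha}$ satisfies

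$$0\preceq\widehat\lambda\preceq1,\qquad\widehat\lambda a+(1-\widehat\lambda)b\preceq Cr^3.\tag{3.5}$$

*Step 5: returning to $Y$.* We average (3.5) over the sign changes of $s$, which leave $W$, $a$, and $b$ invariant. The average of $\widehat\lambda$ contains only even powers of each $s_i$. Substituting $q_i(y)$ for $s_i^2$ turns it into a polynomial $\lambda(y)$.

In the polynomial case, the same substitution writes any polynomial on $W$ as $\sum_{A\subseteq I}p_A(y)\prod_{i\in A}s_i$. The average of its square is $\sum_Ap_A^2\prod_{i\in A}q_i$. The certificates in (3.5) thus become certificates of the form that defines $\Sigma_d$.

All degrees are at most $C_4N$ for a constant $C_4$. For $d\ge d_0=C_4$, both claims follow with $N=\lfloor d/C_4\rfloor$. Finally, one of $a$ and $b$ vanishes somewhere on $Y$, so it is bounded by a constant on $Y$. The multiplier $1$ or $0$ then proves part 1 for $d<d_0$. $\square$

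## 4. Conservative single-level approximations

We now return to the bilevel problem. For $\delta\ge0$, let

$$\mathcal X(\epsilon,\delta)=\{x\in X: g(x,y)\le-\delta\ \ \forall y\in\mathcal Y_\epsilon(x)\},$$

so that $\mathcal X(\epsilon,0)$ is the feasible region of $\mathcal{IPB}(\epsilon)$. Let $\mathcal X_d(\epsilon)$ be the set of all $x\in X$ that satisfy (1.1) for some $z\in Y$ and $\lambda\in\Lambda_d$. Under (A3), let $\mathcal X_d^{\rm sos}(\epsilon)$ be the set of feasible $x$ in the problem

$$\begin{aligned}\underset{x,z,\lambda}{\text{minimize}}\quad&f(x)\\ \text{subject to}\quad&-\lambda\,[h(x,z)-h(x,\cdot)+\epsilon]-(1-\lambda)\,g(x,\cdot)\in\Sigma_d\\ &\lambda\in\Sigma_d,\quad1-\lambda\in\Sigma_d,\quad\deg\lambda\le d\\ &x\in X,\quad z\in Y.\end{aligned}\tag{4.1}$$

The cone $\Sigma_d$ is a linear image of a product of semidefinite cones, and an identity on $Y$ between polynomials of bounded degree amounts to finitely many linear equations. Problem (4.1) is thus a finite single-level problem. For fixed $(x,z)$, its constraints form a semidefinite feasibility problem.

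**THEOREM 4.1 (accuracy of polynomial multipliers).** *Assume that* (A1) *and* (A2) *hold. There is a constant $C$ such that, with $\delta_d=Cd^{-3}$,*

$$\mathcal X(\epsilon+\delta_d,\delta_d)\subseteq\mathcal X_d(\epsilon)\subseteq\mathcal X(\epsilon,0)\qquad\forall\epsilon>0,\ d\ge1.$$

*If* (A3) *holds as well, then there are $C$ and $d_0$ such that the same inclusions hold for $\mathcal X_d^{\rm sos}(\epsilon)$, for all $\epsilon>0$ and $d\ge d_0$.*

*Proof.* Suppose that (1.1) holds and that $y\in\mathcal Y_\epsilon(x)$. Then the bracket in (1.1) is positive, which forces $\lambda(y)<1$ and $g(x,y)\le0$. Hence $\mathcal X_d^{\rm sos}(\epsilon)\subseteq\mathcal X_d(\epsilon)\subseteq\mathcal X(\epsilon,0)$.

Now let $x\in\mathcal X(\epsilon+\delta,\delta)$, and let $z$ minimize $h(x,\cdot)$ over $Y$. Set $a=h(x,z)-h(x,\cdot)+\epsilon$ and $b=g(x,\cdot)$. We have $b\le-\delta$ on $\mathcal Y_{\epsilon+\delta}(x)$ and $a\le-\delta$ on the rest of $Y$, so $\max_Y\min\{a,b\}\le-\delta$. By (A2), the quantity $|a|_3+|b|_3$ is bounded uniformly in $x$ and $\epsilon$. For $\delta=Cd^{-3}$ with $C$ large enough, the two parts of Theorem 3.2 provide the required multipliers. $\square$

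We next consider optimal values in the standard formulation

$$V(\epsilon)=\inf_{x\in X}\ \sup_{y\in\mathcal Y_\epsilon(x)}F(x,y).$$

This is the instance of $\mathcal{IPB}(\epsilon)$ with upper-level decision $(x,\tau)\in X\times\mathbb R$, objective $\tau$, and $g=F-\tau$. Theorem 4.1 applies although $\tau$ is unbounded, since $|b|_3$ does not depend on $\tau$. Let $V_d(\epsilon)$ be the infimum of $\tau$ over $\mathcal X_d(\epsilon)$.

**COROLLARY 4.2 (convergence of optimal values).** *Assume that* (A1) *and* (A2) *hold with $F$ in place of $g$. Then*

$$V(\epsilon)\le V_d(\epsilon)\le V(\epsilon+\delta_d)+\delta_d.$$

*Consequently, $V_d(\epsilon)-V(\epsilon)=O(d^{-3})$ for almost every $\epsilon>0$, with a constant that may depend on $\epsilon$. If $Y$ and all functions $h(x,\cdot)$ are convex, then this rate holds for every $\epsilon>0$. Under* (A3)*, the same statements hold for the optimal value of* (4.1) *and $d\ge d_0$.*

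*Proof.* The two inequalities restate Theorem 4.1. The function $V$ is finite and nondecreasing, so it is differentiable almost everywhere. This gives the first rate.

In the convex case, let $y\in\mathcal Y_{\epsilon+\delta}(x)$, and let $z$ minimize $h(x,\cdot)$ over $Y$. The point $z+\frac{\epsilon}{\epsilon+\delta}(y-z)$ lies in $\mathcal Y_\epsilon(x)$, and its distance from $y$ is at most $\delta\operatorname{diam}(Y)/\epsilon$. Since $F$ is Lipschitz in $y$ on $Y$, uniformly in $x$, we obtain $V(\epsilon+\delta)\le V(\epsilon)+C\delta/\epsilon$. $\square$

*Remark 4.3.* Several smooth constraints $g_1,\dots,g_p$ should not be merged into their maximum. Assigning one multiplier to each constraint preserves Theorem 4.1, with the same proof.

## 5. Lower bounds

We use the inequalities of Bernstein and Markov [6] in the following form. Let $\lambda$ be a univariate polynomial of degree at most $d$. If $0\le\lambda\le1$ on $[-1,1]$, then $|\lambda(s)-\lambda(0)|\le\frac d2\arcsin|s|\le d|s|$ on this interval. If $0\le\lambda\le1$ on $[0,1]$, then $|\lambda'|\le d^2$ on this interval.

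**THEOREM 5.1 (the exponent three is sharp).** *Let $d\ge1$.*

1. *In Example 1.1, every $\lambda\in\Lambda_d$ satisfies $\max_Y\{\lambda a+(1-\lambda)b\}\ge1/(256d^3)$, whereas $\max_Y\min\{a,b\}=0$.*
2. *Consider the standard formulation with $X=[0,1]$, $Y=\{0,1\}\times[-1,1]\times[0,1]^2$, and*
$$F(x,y)=x-y_0y_1y_3,\qquad h(x,y)=xy_0(1-y_1y_2).$$
*This instance satisfies* (A1)–(A3)*. For every $\epsilon\in(0,1/2]$, we have $V(\epsilon)=\epsilon$ and $V_d(\epsilon)\ge\epsilon+\epsilon/(256d^3)$.*

*Proof.* Let $x\in(0,1]$, and let $\lambda$ be a polynomial of degree at most $d$ with values in $[0,1]$ on $[-1,1]\times[0,1]^2$. We claim that

$$x\lambda y_1y_2-(1-\lambda)y_1y_3\le\delta\ \text{ on this box}\quad\Longrightarrow\quad\delta\ge x/(256d^3).\tag{5.1}$$

Set $s=1/(8d)$ and $t=1/(8d^2)$. Evaluating the premise at $(s,t,0)$ and at $(-s,0,t)$ shows that both $\lambda(s,t,0)$ and $1-\lambda(-s,0,t)$ are at most $\delta/(xst)$. Changing one coordinate at a time, we obtain

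$$1-\frac{2\delta}{xst}\le\lambda(-s,0,t)-\lambda(s,t,0)\le2ds+2d^2t=\frac12.$$

This proves (5.1), and part 1 is the case $x=1$.

In part 2, the follower's optimal value is zero for all $x$. If $x<\epsilon$, then $(1,-1,0,1)\in\mathcal Y_\epsilon(x)$, and $F\ge1$ at this point. If $x\ge\epsilon$, then every $y\in\mathcal Y_\epsilon(x)$ with $y_0=1$ has $y_1>0$, so the supremum of $F$ over $\mathcal Y_\epsilon(x)$ equals $x$. Hence $V(\epsilon)=\epsilon$.

Let $(x,\tau)\in\mathcal X_d(\epsilon)$. The claimed bound is clear if $\tau\ge1$. Otherwise, the previous paragraph shows that $\epsilon\le x\le\tau$. Since $h(x,z)\ge0$, constraint (1.1) on the slice $y_0=1$ implies

$$\lambda\,(\epsilon-x+xy_1y_2)+(1-\lambda)(x-\tau-y_1y_3)\le0.$$

Both $x-\epsilon$ and $\tau-x$ are at most $\tau-\epsilon$. The premise of (5.1) therefore holds with $\delta=\tau-\epsilon$, and the bound follows from $x\ge\epsilon$. $\square$

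The disjunction behind (1.1) has two alternatives because the problem is independent. If the follower's constraints depend on $x$, then the possibility that $y$ is infeasible adds at least one more. Our last result shows that one order is lost for such longer disjunctions.

**PROPOSITION 5.2 (three or more alternatives).** *Assume that* (A1) *holds, and fix $K\ge3$. There is a constant $C$ such that for all $a_1,\dots,a_K\in C^2(\mathbb R^m)$ and $d\ge1$, some $\lambda_1,\dots,\lambda_K\in\Lambda_d$ with sum one satisfy*

$$\sum_i\lambda_ia_i\le\max_Y\min_ia_i+Cd^{-2}\sum_i|a_i|_2\qquad\text{on }Y.$$

*The exponent two cannot be improved, even for quadratic forms on $[-1,1]^2$.*

*Proof.* We normalize as in the proof of Theorem 3.2 and stop the expansions of Step 2 after the linear terms. This gives affine functions $A_{v,i}$ with $a_i(w)=A_{v,i}(\Pi_vu)+O(|u|^2)$ on $W$ and $\min_iA_{v,i}(\xi)\le C|\xi|^2$ on $T_v$. The function $\sum_i\lambda_iA_{v,i}(\xi)-C|\xi|^2$ is linear in $\lambda$ and concave in $\xi$. By the minimax theorem, some constant weights $\lambda_{v,i}$ in the simplex make it nonpositive on $T_v$. Hence

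$$\sum_i\lambda_{v,i}a_i\le C|u|^2\le C(r^2+|u|^4/r^2)\qquad\text{on }W.$$

Steps 4 and 5 now yield the upper bound.

For the lower bound, take $a_1=y_1y_2$, $a_2=y_1(y_1-y_2)$, and $a_i=y_2(y_2-y_1)$ for $i\ge3$. The product $a_1a_2a_3$ is nonpositive, so $\max_Y\min_ia_i=0$. A negative semidefinite convex combination could put no weight on $a_i$ for $i\ge2$, as its diagonal entries show, and $a_1$ itself is indefinite. By compactness, there is thus $c\in(0,1]$ such that every convex combination is at least $c$ at some unit vector.

Let $\omega$ be such a vector for the weights $\lambda_i(0)$. Since $|a_i(\omega)|\le2$, Bernstein's inequality gives

$$\sum_i\lambda_i(s\omega)\,a_i(s\omega)\ge s^2(c-2Kds)\qquad\text{for }s\in[0,1].$$

At $s=c/(4Kd)$, the right-hand side is a positive constant times $d^{-2}$. $\square$

## 6. Conclusions

We determined the worst-case cost of restricting the multiplier in the reformulation of [16] to polynomials of degree $d$. Under (A1) and (A2), it is of order $d^{-3}$, although exact multipliers may be discontinuous and no convexity is assumed. For polynomial data, the same order is achieved by a finite formulation whose feasible decisions are all feasible in $\mathcal{IPB}(\epsilon)$. The third order is specific to disjunctions with two alternatives, the form that independence provides.

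Our results concern approximation quality. Problem (4.1) is nonconvex in general, its size grows quickly with the follower's dimension, and we have not tested it numerically. The constants in section 2 are absolute, but those in section 3 depend on $Y$, and it would be useful to track them for boxes and simplices. The proof also suggests a smaller class of multipliers, since each local piece depends on a single linear form of the follower's decision and its slack variables. Whether these forms can be generated adaptively within a practical algorithm remains open.
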